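\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\rh}{\widehat{r}}
\newcommand{\Ran}{\mathrm{Ran}}

\title{\bf An Elementary Error Analysis of the L-DEIM Induced Tensor Interpolatory Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the error bounds of Cao, Wei and Xie for the L-DEIM based CUR-type factorization of a tensor in the Tucker format. The deterministic bound follows, with a smaller constant, from one back substitution for each fiber. This gain in the constant allows us to derive the randomized bound, with its original constants and success probability, from a comparison of two independent chi-squared variables. The proof needs neither oblique projectors nor estimates for the singular values of Gaussian matrices.
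\end{abstract}

\section{Introduction}

Tensor decompositions \cite{KB} compress multi-way data, and those of CUR type do so with factors taken from the data themselves. In the Tucker format \cite{DrM}, a tensor $\X\in\R^{I_1\times\cdots\times I_d}$ is approximated by
\begin{equation}\label{hoid}
\widehat{\X}=\mathcal{G}\times_1C_1\cdots\times_dC_d,\qquad
\mathcal{G}=\X\times_1C_1^{\dagger}\cdots\times_dC_d^{\dagger},
\end{equation}
where $C_n$ consists of $r_n$ mode-$n$ fibers of $\X$. Saibaba \cite{Sai} called this a higher order interpolatory decomposition (HOID) and studied several rules for choosing the fibers, among them the discrete empirical interpolation method (DEIM) \cite{CS,SE}. Cao, Wei and Xie \cite{CWX} used the variant L-DEIM \cite{GH}, which needs only $\rh_n\le r_n$ singular vectors in mode $n$. Their main result bounds $\|\X-\widehat{\X}\|_F$, first for exact singular vectors \cite[Theorem 3.1]{CWX} and then for vectors computed from a Gaussian sketch \cite[Theorem 4.3]{CWX}.

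The proof in \cite{CWX} rests on two bodies of earlier work. The first is the analysis of Sorensen and Embree \cite{SE} and its extension to additional indices \cite{HRR}. There one compares the orthogonal projection with an oblique projector $\mathbb{S}$, invokes the identity $\|I-\mathbb{S}\|=\|\mathbb{S}\|$ \cite{Szy}, and bounds the inverses of both factors of an LU factorization. The comparison step was shortened in \cite{Sai}, and the recent analysis \cite{TC} follows the same route as \cite{SE}. The second is the randomized singular value decomposition (SVD) theorem of Martinsson, Rokhlin and Tygert \cite{MRT}. It depends on tail bounds for the largest \cite{GvN} and the smallest \cite{CD} singular value of a Gaussian matrix, which come from the joint eigenvalue density of a Wishart matrix.

In this paper we prove both theorems without these results. We estimate the distance from each fiber to the span of the selected ones by writing down one linear combination of them. This saves a factor $2I_n\rh_n/3$ in the squared error of mode $n$. The saving also simplifies the randomized case, because a crude coordinatewise estimate of the sketching error now suffices. Apart from elementary inequalities, we use only the SVD with its best approximation property, the orthogonal invariance of the Gaussian distribution, and the moment generating function of a chi-squared variable.

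The individual devices have been used before. The doubling recurrence in Lemma \ref{lem-fiber} is the classical one for partial pivoting and occurs in \cite[Lemma 4.4]{SE}. The work closest to that lemma is by Dong and Martinsson \cite[Lemma 2 and Theorem 1]{DoM}, who obtain the same coefficient bound and pass to an error estimate through two oblique projectors. Bounding a skeleton error by an explicit choice of coefficients appears in \cite{ChD,VM}. In Lemma \ref{lem-sketch}, the splitting of the Gaussian matrix is that of \cite{MRT,HMT}. The distance from one column to the span of the others is a familiar tool for random matrices (see, e.g., \cite{TV}), and the exponential moment calculation is of the kind used by Dasgupta and Gupta \cite{DG}.

Section 2 fixes the notation and describes the selection procedure. Section 3 treats the deterministic algorithm and Section 4 the randomized one. Section 5 contains closing remarks.

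\section{Preliminaries}

\subsection{Tensor notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $C^{\dagger}$ for the Moore--Penrose inverse, and $\mathbf{e}_i$ for the $i$th coordinate vector. The $j$th largest singular value of $X$ is $\sigma_j(X)$, taken to be zero if $j$ exceeds a dimension of $X$. A Gaussian matrix has independent standard normal entries.

Put $N_n=\prod_{k\ne n}I_k$. The unfolding $X_{(n)}\in\R^{I_n\times N_n}$ has the mode-$n$ fibers of $\X$ as its columns, and $\X\times_nM$ is the tensor whose mode-$n$ unfolding is $MX_{(n)}$. Throughout, the rank parameters satisfy $1\le\rh_n\le r_n\le I_n$.

The error of (\ref{hoid}) splits over the modes by a standard argument \cite{VVM}, which we recall. The map $\Pi_n:\Y\mapsto\Y\times_n(C_nC_n^{\dagger})$ is an orthogonal projector, so
\[
\|\X-\Pi_n\Y\|_F^2=\|\X-\Pi_n\X\|_F^2+\|\Pi_n(\X-\Y)\|_F^2
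\le\|\X-\Pi_n\X\|_F^2+\|\X-\Y\|_F^2 .
\]
Since $\widehat{\X}=\Pi_d\cdots\Pi_1\X$, repeated application gives
\begin{equation}\label{modes}
\|\X-\widehat{\X}\|_F^2\le\sum_{n=1}^d\|(I-C_nC_n^{\dagger})X_{(n)}\|_F^2 .
\end{equation}

\subsection{Index selection procedure}

Let $W\in\R^{N\times k}$ have orthonormal columns. At step $j=1,\ldots,k$, the DEIM subtracts from the $j$th column of $W$ the combination of the earlier columns that agrees with it in positions $s_1,\ldots,s_{j-1}$. The residual is nonzero by linear independence, and $s_j$ is the position of one of its entries of largest modulus. Let $w_j$ be the residual divided by that entry. Then $w_1,\ldots,w_j$ span the same space as the first $j$ columns of $W$, and
\begin{equation}\label{pivot}
w_j(s_h)=0\ \text{ for } h<j,\qquad w_j(s_j)=1,\qquad |w_j(i)|\le1\ \text{ for all } i .
\end{equation}
This triangular structure shows that the indices are distinct and that the next step is well defined.

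The L-DEIM selects $s_1,\ldots,s_k$ in the same way and then adds further indices according to the row norms of the matrix of residuals. Our proofs hold however the further indices are chosen.

\section{Error of the L-DEIM based HOID}

Algorithm \ref{alg} restates \cite[Algorithm 3]{CWX}.

\begin{algorithm}[htb]
\caption{HOID with L-DEIM selection \cite{CWX}}\label{alg}
\begin{algorithmic}[1]
\Require A tensor $\X$, ranks $(r_1,\ldots,r_d)$ and parameters $(\rh_1,\ldots,\rh_d)$.
\For{$n=1,\ldots,d$}
\State Let $W_n$ hold the $\rh_n$ leading right singular vectors of $X_{(n)}$.
\State Apply the L-DEIM to $W_n$ to get $r_n$ indices $\mathbf{s}$, and set $C_n=X_{(n)}(:,\mathbf{s})$.
\EndFor
\State {\bf return} the approximation $\widehat{\X}$ in (\ref{hoid}).
\end{algorithmic}
\end{algorithm}

We first bound a single term of (\ref{modes}). The basis $W$ is left arbitrary, so that the lemma also applies in Section 4.

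\begin{lemma}\label{lem-fiber}
Let $X\in\R^{m\times N}$, and let $W\in\R^{N\times k}$, $k\ge1$, have orthonormal columns and DEIM indices $s_1,\ldots,s_k$. If the columns of $C$ include columns $s_1,\ldots,s_k$ of $X$, then
\[
\|(I-CC^{\dagger})X\|_F^2\le N\,\frac{4^k}{2}\,\|X(I-WW^{\T})\|^2 .
\]
\end{lemma}

\begin{proof}
Columns $s_1,\ldots,s_k$ contribute no error. For any other index $i$, consider $z=\mathbf{e}_i-\sum_{j=1}^kc_j\mathbf{e}_{s_j}$. By (\ref{pivot}), the condition $w_j^{\T}z=0$ reads
\[
c_j=w_j(i)-\sum_{h>j}c_h\,w_j(s_h).
\]
Define $c_k,\ldots,c_1$ in turn by this formula, so that $W^{\T}z=0$. From $|c_j|\le1+\sum_{h>j}|c_h|$ we get $|c_j|\le2^{k-j}$, and hence $\|z\|^2\le1+(4^k-1)/3\le4^k/2$. Since $Xz$ differs from $X\mathbf{e}_i$ by a vector in $\Ran(C)$,
\[
\|(I-CC^{\dagger})X\mathbf{e}_i\|^2\le\|Xz\|^2=\|X(I-WW^{\T})z\|^2\le\frac{4^k}{2}\,\|X(I-WW^{\T})\|^2 .
\]
Summing over $i$ completes the proof.
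\end{proof}

The outer inequality in the following theorem is \cite[Theorem 3.1]{CWX}.

\begin{theorem}\label{thm-det}
Let $\X\in\R^{I_1\times\cdots\times I_d}$ with $I_n\le N_n$ for all $n$. The output of Algorithm \ref{alg} satisfies
\[
\|\X-\widehat{\X}\|_F^2
\le\sum_{n=1}^dN_n\,\frac{4^{\rh_n}}{2}\,\sigma_{\rh_n+1}^2(X_{(n)})
\le\sum_{n=1}^dI_nN_n\,\frac{\rh_n4^{\rh_n}}{3}\,\sigma_{\rh_n+1}^2(X_{(n)}).
\]
\end{theorem}

\begin{proof}
As $\|X_{(n)}(I-W_nW_n^{\T})\|=\sigma_{\rh_n+1}(X_{(n)})$, the first inequality follows from (\ref{modes}) and Lemma \ref{lem-fiber}. For the second, $1/2\le I_n\rh_n/3$ unless $I_n=1$, in which case $\sigma_{\rh_n+1}(X_{(n)})=0$.
\end{proof}

\section{Error of the randomized HOID}

The randomized method \cite[Algorithm 6]{CWX} changes only line 2 of Algorithm \ref{alg}. Given an oversampling parameter $p\ge0$, it draws independent Gaussian matrices $\Omega_n\in\R^{(\rh_n+p)\times I_n}$ and collects the $\rh_n$ leading right singular vectors of $\Omega_nX_{(n)}$ in $Q_n$. It obtains $W_n$ by multiplying $Q_n$ by the square orthogonal matrix of right singular vectors of $X_{(n)}Q_n$. In particular, $W_nW_n^{\T}=Q_nQ_n^{\T}$.

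\subsection{Error of the sketch}

In view of Lemma \ref{lem-fiber}, we need only bound $\|X_{(n)}(I-Q_nQ_n^{\T})\|$.

\begin{lemma}\label{lem-sketch}
Let $X\in\R^{m\times N}$ with $1\le k<m\le N$, let $\Omega\in\R^{(k+p)\times m}$ be Gaussian, and let $Q$ hold the $k$ leading right singular vectors of $Y=\Omega X$. Put $q=p+1$ and $\sigma=\sigma_{k+1}(X)$. For every $t\ge0$,
\[
\|X(I-QQ^{\T})\|^2\le\frac83\,mk\,(1+4t)\,\sigma^2
\]
except with probability at most $k(1+t)^{-q/2}$.
\end{lemma}

\begin{proof}
Let $[U_1\ U_2]$ be the $m\times m$ matrix of left singular vectors of $X$, with the leading $k$ in $U_1$. Put $X_1=U_1^{\T}X$, $X_2=U_2^{\T}X$, $G=\Omega U_1$ and $H=\Omega U_2$. Then $G$ and $H$ are independent Gaussian matrices, and
\[
Y=GX_1+HX_2,\qquad\|X_2\|=\sigma .
\]
Almost surely the columns $g_1,\ldots,g_k$ of $G$ are linearly independent. Let $P=I-GG^{\dagger}$, and let $u_j$ be a unit vector in $\Ran(G)$ orthogonal to all $g_h$ with $h\ne j$. Then $P_j=P+u_ju_j^{\T}$ is the orthogonal projector, of rank $q$, onto the orthogonal complement of those $k-1$ columns. Define
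\[
A_j=\|P_jg_j\|^2=(u_j^{\T}g_j)^2,\qquad
B_j=\|P_jH\|_F^2=\|PH\|_F^2+\|H^{\T}u_j\|^2 .
\]

Take a unit vector $z$ with $Q^{\T}z=0$, and put $a=X_1z$. Since $Y-PY$ has rank at most $k$,
\[
\|Yz\|\le\sigma_{k+1}(Y)\le\|PY\|=\|PHX_2\|\le\sigma\|PH\|_F .
\]
Multiplying $Ga=Yz-HX_2z$ by $u_j^{\T}$ isolates the coordinate $a_j$ and gives
\[
\sqrt{A_j}\,|a_j|\le\sigma\left(\|PH\|_F+\|H^{\T}u_j\|\right)\le\sigma\sqrt{2B_j}.
\]
As $\|Xz\|^2=\|X_2z\|^2+\|a\|^2$, it follows that
\begin{equation}\label{ratio}
\|X(I-QQ^{\T})\|^2\le\sigma^2\Big(1+2\sum_{j=1}^k\frac{B_j}{A_j}\Big).
\end{equation}

The projector $P_j$ is independent of $(g_j,H)$. Hence $A_j$ and $B_j$ are independent chi-squared variables with $q$ and $q(m-k)$ degrees of freedom. A chi-squared variable $\xi$ with $\nu$ degrees of freedom has $\mathbb{E}\,e^{\theta\xi/2}=(1-\theta)^{-\nu/2}$ for $\theta<1$. Choose $\theta=1/(2m-1)$ and $\lambda=\frac23(1+4t)$, so that
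\[
(1-\theta)^{-(m-k)}\le\Big(1+\frac1{2(m-1)}\Big)^{m-1}\le\sqrt e<\frac53,
\qquad 1+\lambda\ge\frac53(1+t).
\]
By Markov's inequality,
\[
\mathbb{P}(\theta B_j>\lambda A_j)\le\mathbb{E}\,e^{(\theta B_j-\lambda A_j)/2}
=\left(\frac{(1-\theta)^{-(m-k)}}{1+\lambda}\right)^{q/2}\le(1+t)^{-q/2}.
\]
Outside the union of these $k$ events, the factor in parentheses in (\ref{ratio}) is at most $1+2k(2m-1)\lambda\le4mk\lambda$, as claimed.
\end{proof}

\subsection{Error of the tensor approximation}

The next theorem is \cite[Theorem 4.3]{CWX}. The choice $\rh_n=r_n$ gives its DEIM version \cite[Theorem 4.1]{CWX}. Each $\chi_n$ below stands for a probability and is understood to be nonnegative. This convention is needed in \cite{CWX} as well, since a product of negative values could exceed one.

\begin{theorem}\label{thm-rand}
Let $\X\in\R^{I_1\times\cdots\times I_d}$ with $I_n\le N_n$ for all $n$. Let $p\ge0$ be an integer, let $\beta>0$ and $\gamma>1$, and put
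\begin{align*}
\eta_n&=2\sqrt{2(\rh_n+p)I_n\beta^2\gamma^2+1}+2\sqrt{2(\rh_n+p)I_n}\,\beta\gamma,\\
\chi_n&=1-\frac1{\sqrt{2\pi(p+1)}}\left(\frac e{(p+1)\beta}\right)^{p+1}
-\frac1{2(\gamma^2-1)\sqrt{\pi I_n\gamma^2}}\left(\frac{2\gamma^2}{e^{\gamma^2-1}}\right)^{I_n}.
\end{align*}
With probability at least $\prod_{n=1}^d\chi_n$, the randomized L-DEIM based HOID satisfies
\begin{equation}\label{main}
\|\X-\widehat{\X}\|_F^2\le\sum_{n=1}^dI_nN_n\,\frac{\rh_n4^{\rh_n}}{3}\,\eta_n^2\,\sigma_{\rh_n+1}^2(X_{(n)}).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that every $\chi_n$ is positive. The sketches are independent, so it suffices to show that the $n$th term of (\ref{modes}) is at most the $n$th term of (\ref{main}) with probability at least $\chi_n$. Fix $n$ and write
\[
m=I_n,\quad k=\rh_n,\quad l=k+p,\quad q=p+1,\quad t=2lm\beta^2\gamma^2,\quad\sigma=\sigma_{k+1}(X_{(n)}).
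\]
If $k=m$, then $\Omega_n$ is almost surely injective. In that case $\Ran(Q_n)$ contains the row space of $X_{(n)}$, and the term vanishes by Lemma \ref{lem-fiber}.

Let $k<m$. Since $\eta_n^2=4(\sqrt{t+1}+\sqrt t)^2\ge4(1+4t)$, Lemmas \ref{lem-fiber} and \ref{lem-sketch} give
\[
\|(I-C_nC_n^{\dagger})X_{(n)}\|_F^2
\le N_n\frac{4^k}{2}\cdot\frac83\,mk(1+4t)\sigma^2
\le mN_n\frac{k4^k}{3}\,\eta_n^2\sigma^2
\]
except with probability at most $k(1+t)^{-q/2}$.

It remains to compare this probability with $1-\chi_n$. Write $1-\chi_n=ke^{-qx}$, where $x>0$. We use $e^j\ge ej\ge\sqrt{2\pi j}$ for $j\ge1$, Bernoulli's inequality $(l/q)^q=(1+(k-1)/q)^q\ge k$, and $2^{m-1}\ge k$. As $m\ge2$, they show that the two terms making up $1-\chi_n$ satisfy
\[
\frac{e^q}{\sqrt{2\pi q}}\,(q\beta)^{-q}\ge k(l\beta)^{-q},
\qquad
2^{m-1}\,\frac{e^m}{\sqrt{\pi m}}\,\frac{\gamma^{2m-1}}{\gamma^2-1}\,e^{-m\gamma^2}\ge ke^{-m\gamma^2}.
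\]
Each term is at most $ke^{-qx}$, so $l\beta\ge e^x$ and $m\gamma^2\ge qx$. Thus $l\le k+q\le m\gamma^2(1+1/x)$, and
\[
t=\frac{2m\gamma^2}{l}\,(l\beta)^2\ge\frac{2x}{1+x}\,e^{2x}\ge e^{2x}-1,
\]
where the last inequality is a rearrangement of $x\ge\tanh x$. Therefore $k(1+t)^{-q/2}\le ke^{-qx}=1-\chi_n$.
\end{proof}

\section{Conclusion}

We have derived the deterministic and randomized HOID bounds of \cite{CWX} from a back substitution and a chi-squared estimate. Lemma \ref{lem-sketch} does not reproduce the randomized SVD theorem of \cite{MRT}. We use it to obtain a squared error bound that is larger by the factor $2I_n\rh_n/3$, which is exactly the factor saved in Lemma \ref{lem-fiber}. The proofs place no rank condition on the matrices $C_n$, and they apply to every $p\ge0$, including the case $\rh_n+p>I_n$. The spectral norm bounds for the matrix CUR factorization and the bounds for hybrid decompositions in \cite{CWX} are separate results and have not been treated here.

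\begin{thebibliography}{99}

\bibitem{CWX} Z. Cao, Y. Wei and P. Xie, \emph{An L-DEIM induced high order tensor interpolatory decomposition}, arXiv:2203.12491.

\bibitem{CS} S. Chaturantabut and D. C. Sorensen, \emph{Nonlinear model reduction via discrete empirical interpolation}, SIAM J. Sci. Comput., 32 (2010), pp. 2737--2764.

\bibitem{CD} Z. Chen and J. J. Dongarra, \emph{Condition numbers of Gaussian random matrices}, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 603--620.

\bibitem{ChD} J. Chiu and L. Demanet, \emph{Sublinear randomized algorithms for skeleton decompositions}, arXiv:1110.4193.

\bibitem{DG} S. Dasgupta and A. Gupta, \emph{An elementary proof of a theorem of Johnson and Lindenstrauss}, Random Structures Algorithms, 22 (2003), pp. 60--65.

\bibitem{DoM} Y. Dong and P.-G. Martinsson, \emph{Simpler is better: a comparative study of randomized pivoting algorithms for CUR and interpolative decompositions}, arXiv:2104.05877.

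\bibitem{DrM} P. Drineas and M. W. Mahoney, \emph{A randomized algorithm for a tensor-based generalization of the singular value decomposition}, Linear Algebra Appl., 420 (2007), pp. 553--571.

\bibitem{GH} P. Y. Gidisu and M. E. Hochstenbach, \emph{A hybrid DEIM and leverage scores based method for CUR index selection}, arXiv:2201.07017.

\bibitem{GvN} H. H. Goldstine and J. von Neumann, \emph{Numerical inverting of matrices of high order. II}, Proc. Amer. Math. Soc., 2 (1951), pp. 188--202.

\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, \emph{Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp. 217--288.

\bibitem{HRR} E. P. Hendryx, B. M. Rivi\`ere and C. G. Rusin, \emph{An extended DEIM algorithm for subset selection and class identification}, Mach. Learn., 110 (2021), pp. 621--650.

\bibitem{KB} T. G. Kolda and B. W. Bader, \emph{Tensor decompositions and applications}, SIAM Rev., 51 (2009), pp. 455--500.

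\bibitem{MRT} P.-G. Martinsson, V. Rokhlin and M. Tygert, \emph{A randomized algorithm for the decomposition of matrices}, Appl. Comput. Harmon. Anal., 30 (2011), pp. 47--68.

\bibitem{Sai} A. K. Saibaba, \emph{HOID: higher order interpolatory decomposition for tensors based on Tucker representation}, arXiv:1511.05208.

\bibitem{SE} D. C. Sorensen and M. Embree, \emph{A DEIM induced CUR factorization}, SIAM J. Sci. Comput., 38 (2016), pp. A1454--A1482.

\bibitem{Szy} D. B. Szyld, \emph{The many proofs of an identity on the norm of oblique projections}, Numer. Algorithms, 42 (2006), pp. 309--323.

\bibitem{TV} T. Tao and V. Vu, \emph{Random matrices: universality of ESDs and the circular law}, with an appendix by M. Krishnapur, Ann. Probab., 38 (2010), pp. 2023--2065.

\bibitem{TC} I. Thanasis and E. Carson, \emph{Error analysis and precision selection for mixed-precision DEIM-CUR decompositions}, arXiv:2609.24509.

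\bibitem{VVM} N. Vannieuwenhoven, R. Vandebril and K. Meerbergen, \emph{A new truncation strategy for the higher-order singular value decomposition}, SIAM J. Sci. Comput., 34 (2012), pp. A1027--A1052.

\bibitem{VM} S. Voronin and P.-G. Martinsson, \emph{Efficient algorithms for CUR and interpolative matrix decompositions}, arXiv:1412.8447.

\end{thebibliography}
\end{document}
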